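\documentclass[runningheads]{llncs}
\usepackage{natbib}
\usepackage[margin=1.0in]{geometry}
\usepackage{bm}
\usepackage{amsmath,amssymb}
\usepackage{microtype}
\usepackage{thmtools, thm-restate}

\newcommand{\pars}[1]{\left( #1 \right)}
\newcommand{\sqpars}[1]{\left[ #1 \right]}
\newcommand{\sample}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vsigma}{{\bm{\sigma}}}
\newcommand{\nmcera}{n\text{-MCERA}}
\newcommand{\erade}{\hat{\mathsf{R}}}
\newcommand{\era}{\erade(\F, \sample)}
\newcommand{\mera}{\erade^{n}_{m}(\F, \sample, \vsigma)}
\newcommand{\ewvar}{\hat{\sigma}^{2}_{\F}(\sample)}
\newcommand{\maxabsf}{\hat{\nu}_{\F}(\sample)}
\newcommand{\emaxf}{\hat{z}(\sample)}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{A short proof of convergence bounds for Monte Carlo \\ Rademacher Averages through distances to convex hulls}
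\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of convergence bounds for Monte Carlo Rademacher Averages}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Pellegrina's variance-dependent concentration bounds for Monte Carlo Empirical Rademacher Averages (MCERA).
The proof is one induction on the discrete cube, which bounds the mean squared distance to a convex hull, followed by the Cauchy--Schwarz inequality.
It uses no concentration theorem, no exponential moment and no optimization over a parameter.
It gives the bounds in the stronger sub-Gaussian form later stated by Pellegrina and Vandin, with a constant that cannot be improved.
It also bypasses a step of the original argument that fails in general.
\end{abstract}

\section{Introduction}

Rademacher Averages measure, from the data, how far the empirical means of a set of functions can be from their expectations~\citep{BM02}.
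The \emph{Empirical Rademacher Average} (ERA) of a sample of size $m$ is a mean over $2^m$ vectors of signs, so it can rarely be computed exactly.
One can instead average over $n$ random vectors of signs, which gives the \emph{$n$-Monte Carlo Empirical Rademacher Average} ($\nmcera$).
To use this estimate in a generalization bound, one must know that it is unlikely to fall far below the ERA.

The bounded differences inequality~\citep{McD89} bounds this error in terms of the range of the functions.
The main result of \citet{Pel20}, given in three forms as Theorems~9--11 of that work, replaces the range in the leading term by empirical quantities that can be much smaller, such as the \emph{empirical wimpy variance}.
The argument there establishes self-bounding properties of the $\nmcera$ and then applies a theorem of \citet{BLM09}, which is proved by the entropy method.
A related sub-gamma bound is due to \citet{CR20}.
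Later, \citet[Theorem~4.1]{PV21} stated a sharper sub-Gaussian bound, for which they appeal to concentration on the hypercube \citep[Section~5.2]{BLM13}.
That tool rests on a logarithmic Sobolev inequality.

The $\nmcera$ is also a convex Lipschitz function of the signs, and such functions have a long history.
\citet{Tal88,Tal95} controlled them through exponential moments of the distance to a convex hull, with an induction that was later streamlined by \citet{Pol06}.
Other approaches use infimum convolutions~\citep{Mau91} or couplings~\citep{Mar96}.
Sharp versions for Bernoulli variables appear in \citet{Sam03} and \citet[Section~7]{GRST17}.

\textbf{Our contributions.}
We prove the bounds of \citet{Pel20}, recalled in Section~\ref{sec:known}, from first principles and with no loss in the constants or in the range of the parameters.
In Section~\ref{sec:hull} we state a bound on the mean squared distance from a random vertex of the cube to a convex hull.
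In Section~\ref{sec:bounds} we apply it to the set of sign matrices on which the estimate is too small.
This gives the sub-Gaussian bound, and all three original theorems follow.
The complete proof takes about one page, in Appendices~\ref{app:hull}--\ref{app:original}.

Our contribution is the proof; the inequalities themselves are not new.
We use Talagrand's geometric step, with the mixing weight suggested by Marton's coupling, but we run the induction on the squared distance rather than on its exponential.
The induction then becomes linear, and it closes with the best possible constant, as Section~\ref{sec:optimal} shows.
In Section~\ref{sec:comparison} we compare the argument with the earlier ones.

\section{Preliminaries}
\label{sec:prelims}

We keep the setting of \citet{Pel20}.
Let $\F$ be a set of functions from a domain $\X$ to a bounded real interval, containing the zero function.
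Fix a sample $\sample = \{s_1,\dots,s_m\}$ of points of $\X$, with repetitions allowed.
Let $\vsigma$ be uniformly distributed on $\{-1,1\}^{n\times m}$.
The $\nmcera$ and the ERA are
\[
\mera \doteq \frac1n \sum_{j=1}^n \sup_{f\in\F} \frac1m \sum_{i=1}^m \vsigma_{j,i} f(s_i) \enspace , \qquad
\era \doteq \E_\vsigma \sqpars{\mera} \enspace .
\]
Both are non-negative, because $\F$ contains the zero function.
The bounds involve three empirical quantities, the first of which is the empirical wimpy variance:
\[
\ewvar \doteq \sup_{f\in\F} \frac1m \sum_{i=1}^m f(s_i)^2 \enspace , \qquad
\maxabsf \doteq \sup_{f\in\F} \frac1m \sum_{i=1}^m |f(s_i)| \enspace , \qquad
\emaxf \doteq \sup_{f\in\F} \max_{i} |f(s_i)| \enspace .
\]
If $\ewvar=0$, then the $\nmcera$ and the ERA both vanish and there is nothing to prove.
We therefore assume $\ewvar>0$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm.
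For a non-empty set $A\subseteq\{-1,1\}^N$ and $x\in\R^N$, the distance from $x$ to the \emph{convex hull} of $A$ is
\[
d(x,A) \doteq \min_{y\in\conv A} \|x-y\| \enspace .
\]
Finally, for $\theta\in[0,1]$ and with $0\ln0=0$, we have
\begin{equation}
\label{eq:phi}
\varphi(\theta) \doteq (1+\theta)\ln(1+\theta) + (1-\theta)\ln(1-\theta) \geq \theta^2 \enspace .
\end{equation}
Indeed, $\varphi$ is continuous, $\varphi(0)=\varphi'(0)=0$, and $\varphi''(\theta)=2/(1-\theta^2)\geq2$ on $[0,1)$.
This is Pinsker's inequality for a biased coin against a fair one.

\section{Known probabilistic bounds to the ERA}
\label{sec:known}

The following statement collects the results that we set out to prove.

\begin{restatable}[Theorems 9--11 of Pellegrina, 2020]{theorem}{original}
\label{thm:original}
For all $0<\varepsilon\leq\era$,
\begin{align}
\Pr\pars{\era \geq \mera+\varepsilon} &\leq \exp\pars{-\frac{nm\varepsilon^2}{4\emaxf\big(\era+\maxabsf\big)}} \enspace , \label{eq:tailabs} \\
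\Pr\pars{\era \geq \mera+\varepsilon} &\leq \exp\pars{-\frac{nm\varepsilon^2}{4\big(\emaxf\era+\ewvar\big)}} \enspace . \label{eq:tailvar}
\end{align}
Moreover, let $\delta\in(0,1)$ and $L\doteq\ln(1/\delta)/(nm)$. With probability at least $1-\delta$,
\begin{align}
\era &\leq \mera + 2\emaxf L + \sqrt{\big(2\emaxf L\big)^2 + 4\emaxf\big(\mera+\maxabsf\big)L} \enspace , \label{eq:explabs} \\
\era &\leq \mera + 2\emaxf L + \sqrt{\big(2\emaxf L\big)^2 + 4\big(\emaxf\mera+\ewvar\big)L} \enspace . \label{eq:explvar}
\end{align}
\end{restatable}

\section{A short route to the probabilistic bounds}
\label{sec:route}

In this Section we state a geometric property of the cube, and then the bound to the ERA that follows from it.
The proofs are in the Appendix.

\subsection{Distances to convex hulls}
\label{sec:hull}

The first result says that the convex hull of a large set of vertices is close, on average, to a random vertex.

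\begin{restatable}{lemma}{hull}
\label{lem:hull}
Let $A\subseteq\{-1,1\}^N$ be non-empty, and let $X$ be uniformly distributed on $\{-1,1\}^N$. Then
\[
\E\sqpars{d(X,A)^2} \leq 4\ln\frac{2^N}{|A|} \enspace .
\]
\end{restatable}

The idea is to split $A$ along its last coordinate, into parts of proportions $(1+\theta)/2$ and $(1-\theta)/2$.
A vertex on the side of the larger part is approximated from that part alone.
A vertex on the other side is approximated by a mixture that gives weight $\theta$ to the larger part.
On average, each part is then used exactly in proportion to its size.
This saves $2\varphi(\theta)$ in the induction and costs $2\theta^2$ in the last coordinate, and by \eqref{eq:phi} the saving covers the cost.

\subsection{Probabilistic bounds to the ERA}
\label{sec:bounds}

Now let $A$ be the set of sign matrices on which the $\nmcera$ is at least $\varepsilon$ below its mean.
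The $\nmcera$ is a supremum of linear functions, so the same upper bound holds on $\conv A$.
It is also Lipschitz, so a random matrix must be far from $\conv A$ on average.
Lemma~\ref{lem:hull} then forces $A$ to be small, and we obtain the bound stated by \citet{PV21}.

\begin{restatable}{theorem}{subgaussian}
\label{thm:subgaussian}
For all $\varepsilon>0$,
\begin{equation}
\label{eq:subgaussian}
\Pr\pars{\era \geq \mera+\varepsilon} \leq \exp\pars{-\frac{nm\varepsilon^2}{4\ewvar}} \enspace .
\end{equation}
\end{restatable}

Each of the four inequalities of Theorem~\ref{thm:original} is a weakening of \eqref{eq:subgaussian}.
The unknown $\era$ does not appear on the right-hand side of \eqref{eq:subgaussian}, so the explicit bounds need no fixed-point computation.

\subsection{Optimality of the constant}
\label{sec:optimal}

The next result shows that the short argument loses nothing in the constant.
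It is not needed for the proof of Theorem~\ref{thm:original}.

\begin{restatable}{proposition}{optimal}
\label{prop:optimal}
For every $n\geq1$ and every $C\in(0,4)$, the bound \eqref{eq:subgaussian} with $C$ in place of $4$ fails for some sample $\sample$, some set $\F$ of $\{0,1\}$-valued functions, and some $0<\varepsilon\leq\era$.
\end{restatable}

It follows that the constant of Lemma~\ref{lem:hull} is optimal too.

\section{Comparison with earlier proofs}
\label{sec:comparison}

In this Section we describe what the earlier approaches need in order to reach Theorem~\ref{thm:original}.
Our proofs use none of this material.
For a function $g$ on $\{-1,1\}^N$, let $x^{i}$ be $x$ with its $i$-th sign reversed, and let
\[
V_g(x) \doteq \sum_{i=1}^N \max\left\lbrace g(x)-g(x^{i}) , 0 \right\rbrace^2 \enspace .
\]

\subsection{Self-Bounding Functions}

\citet{Pel20} derives two self-bounding properties of $g(\vsigma)=nm\mera$, rescales $\F$, applies the lower-tail inequality of \citet{BLM09}, and solves a fixed-point equation.
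Most of the work lies in the cited inequality.
Its proof uses the sub-additivity of entropy, a modified logarithmic Sobolev inequality, and a differential inequality for the moment generating function.

The second self-bounding property (Theorem~8 in the version of January 16, 2021) is used there for \eqref{eq:tailvar} and \eqref{eq:explvar}. It amounts to
\[
V_g(\vsigma) \leq 2\emaxf g(\vsigma) + 2nm\ewvar \enspace ,
\]
and this inequality can fail.
Take $n=1$, $m=4$, $\vsigma=(1,1,1,-1)$ and $\F=\{0,f\}$, where $f$ has values $(1,1,1,1/2)$ on $\sample$.
Then $g(\vsigma)=5/2$, and reversing any one of the first three signs lowers $g$ by $2$.
The left-hand side is therefore $12$, while the right-hand side is $5+13/2=23/2$.
The step at fault replaces $\vsigma_{j,i}f(s_i)|f(s_i)|$ by $\emaxf\vsigma_{j,i}f(s_i)$, which need not be an upper bound when the term is negative.
The conclusions \eqref{eq:tailvar} and \eqref{eq:explvar} remain true, by Theorem~\ref{thm:subgaussian}.

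\subsection{Logarithmic Sobolev Inequalities}

If $V_g\leq v$ everywhere, the logarithmic Sobolev inequality on the cube and Herbst's argument give $\Pr(g\geq\E[g]+t)\leq e^{-t^2/v}$ \citep[Section~5.2]{BLM13}.
The $\nmcera$ satisfies this condition with $v=4\ewvar/(nm)$, which matches the exponent of \eqref{eq:subgaussian}.

However, \eqref{eq:subgaussian} concerns the \emph{lower} tail, where the condition $V_g\leq v$ alone does not give this exponent.
To see this, let $K(x)$ be the number of positive coordinates of $x$, and let $g(x)=\sum_{k=1}^{K(x)}k^{-1/2}$.
Then $V_g\leq1$ and $\E[g]\sim\sqrt{2N}$ as $N\to\infty$.
For $t=\E[g]-1/2$ we have $\Pr(g<\E[g]-t)=2^{-N}$, which exceeds $e^{-t^2}=e^{-(2+o(1))N}$ for large $N$.
A proof along these lines therefore needs a further property of the $\nmcera$.
Our proof uses its convexity.

\subsection{Convex Distance and Transport Inequalities}

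These are the closest relatives of our argument.
The recursion \eqref{eq:up}--\eqref{eq:down} below is due to \citet{Tal88}, who used it to prove $\E[\exp(d(X,A)^2/8)]\leq2^N/|A|$.
His method exponentiates the recursion, applies H\"older's inequality, optimizes the mixing weight, and ends with a calculus lemma.
\citet{Pol06} replaces the last step by a concavity lemma and Jensen's inequality.
Applying Jensen's inequality to Talagrand's bound gives Lemma~\ref{lem:hull} with $8$ in place of $4$, which does not imply \eqref{eq:tailvar} when $\emaxf\era<\ewvar$.
Averaging the recursion directly removes the exponential, H\"older's inequality and the optimization, and it gives the constant $4$.

Lemma~\ref{lem:hull} can also be recovered from the theory of weak transport-entropy inequalities \citep{Mar96,Sam03,GRST17}.
There one proves an inequality for measures on two points and extends it to products, either by constructing couplings and using the chain rule for relative entropy, or through a dual infimum-convolution inequality.
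One then specializes to the uniform measure on $A$.
Our weight $\theta$ is the probability with which the optimal two-point coupling moves $-1$ to $1$, and the idea of applying such an inequality to the deviation event is Marton's.
Our induction shows that this one case can be proved on its own, by counting the points in two sections of $A$.
General measures, couplings, duality and a tensorization theorem are not needed.

\section{Conclusions}

The variance-dependent bounds for the $\nmcera$ follow from the convexity of the squared norm, the scalar inequality \eqref{eq:phi} and the Cauchy--Schwarz inequality.
The argument relies on the signs being uniform and the sample being fixed.
The further results of \citet{Pel20}, namely the direct bound to the Rademacher Complexity for $n=1$ and the bounds to the wimpy variance and the supremum deviations, involve the randomness of the sample and are not treated here.
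It would be interesting to know whether they have equally short proofs.

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:hull}}
\label{app:hull}
\hull*
\begin{proof}
We use induction on $N$. For $N=0$ both sides are zero.
Let $N\geq1$, put $\ell\doteq\ln(2^N/|A|)$, and define the sections
\[
A_{\pm} \doteq \left\lbrace x\in\{-1,1\}^{N-1} : (x,\pm1)\in A \right\rbrace \enspace .
\]
After reflecting the last coordinate if necessary, we have $|A_\pm|=(1\pm\theta)|A|/2$ for some $\theta\in[0,1]$.
If $\theta=1$, then $A_-$ is empty; in that case every term below that involves $A_-$ has coefficient $1-\theta=0$ and is omitted.

Fix $x\in\{-1,1\}^{N-1}$, and let $y_\pm$ be the point of $\conv A_\pm$ nearest to $x$.
The points $(y_+,1)$ and $\theta(y_+,1)+(1-\theta)(y_-,-1)$ both lie in $\conv A$, and the second has last coordinate $-1+2\theta$.
Compare $(x,1)$ with the first point and $(x,-1)$ with the second. The convexity of $\|\cdot\|^2$ gives
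\begin{align}
d\big((x,1),A\big)^2 &\leq d(x,A_+)^2 \enspace , \label{eq:up} \\
d\big((x,-1),A\big)^2 &\leq \theta\, d(x,A_+)^2 + (1-\theta)\, d(x,A_-)^2 + 4\theta^2 \enspace . \label{eq:down}
\end{align}
By the induction hypothesis, for each non-empty section the mean of $d(x,A_\pm)^2$ over $x$ is at most
\[
4\ln\frac{2^{N-1}}{|A_\pm|} = 4\big(\ell-\ln(1\pm\theta)\big) \enspace .
\]
Taking half the sum of \eqref{eq:up} and \eqref{eq:down} and averaging over $x$, we obtain
\begin{align*}
\E\sqpars{d(X,A)^2}
&\leq 2(1+\theta)\big(\ell-\ln(1+\theta)\big) + 2(1-\theta)\big(\ell-\ln(1-\theta)\big) + 2\theta^2 \\
&= 4\ell - 2\big(\varphi(\theta)-\theta^2\big) \leq 4\ell \enspace ,
\end{align*}
where the last step is \eqref{eq:phi}.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:subgaussian}}
\label{app:subgaussian}
\subgaussian*
\begin{proof}
Identify $n\times m$ matrices with vectors of $\R^{nm}$.
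Let $T$ be the set of matrices $t$ with entries $t_{j,i}=f_j(s_i)/(nm)$, where $f_1,\dots,f_n$ range independently over $\F$. Then
\[
\mera=\sup_{t\in T}\,\langle t,\vsigma\rangle \enspace , \qquad \text{and} \qquad
\|t\| \leq r \doteq \sqrt{\frac{\ewvar}{nm}} \quad \text{for all } t\in T \enspace .
\]
Let $A$ be the set of sign matrices for which $\mera\leq\era-\varepsilon$, and let $p\doteq|A|/2^{nm}$ be its probability.
We may assume $p>0$.
For each $t\in T$, the linear inequality $\langle t,y\rangle\leq\era-\varepsilon$ holds for all $y\in A$, hence for all $y\in\conv A$.
Given any $\vsigma$, let $y$ be the point of $\conv A$ nearest to it. By the Cauchy--Schwarz inequality,
\[
\langle t,\vsigma\rangle = \langle t,y\rangle + \langle t,\vsigma-y\rangle \leq \era-\varepsilon + r\,d(\vsigma,A) \enspace .
\]
Take the supremum over $t$ and then the expectation over $\vsigma$.
The left-hand side becomes $\era$, so $\varepsilon\leq r\,\E[d(\vsigma,A)]$.
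By Lemma~\ref{lem:hull},
\[
\varepsilon^2 \leq r^2\,\E\sqpars{d(\vsigma,A)^2} \leq 4r^2\ln\frac1p \enspace ,
\]
which rearranges to \eqref{eq:subgaussian}.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:original}}
\label{app:original}
\original*
\begin{proof}
Since $f(s_i)^2\leq\emaxf|f(s_i)|$, we have $\ewvar\leq\emaxf\maxabsf$. Thus, for every $u\geq0$,
\begin{equation}
\label{eq:chain}
\ewvar \leq \emaxf\,u+\ewvar \leq \emaxf\big(u+\maxabsf\big) \enspace .
\end{equation}
With $u=\era$, this shows that \eqref{eq:subgaussian} implies \eqref{eq:tailabs} and \eqref{eq:tailvar}.
Next, take $\varepsilon=\sqrt{4\ewvar L}$ in \eqref{eq:subgaussian}. With probability at least $1-\delta$,
\[
\era \leq \mera+\sqrt{4\ewvar L} \enspace .
\]
By \eqref{eq:chain} with $u=\mera$, the right-hand side is at most that of \eqref{eq:explvar}, which is at most that of \eqref{eq:explabs}.
\qed
\end{proof}

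\subsection{Proof of Proposition \ref{prop:optimal}}
\optimal*
\begin{proof}
Since $\varphi(\theta)/\theta^2\to1$ as $\theta\to0$ and $C<4$, we can fix a rational $\theta\in(0,1/2)$ and then $\varepsilon\in(0,\theta)$ such that $\varphi(\theta)<4\varepsilon^2/C$.
Let $m\to\infty$ along even integers for which $m(1-\theta)/2$ is an integer.
Let $\sample$ consist of $m$ distinct points.
Let $\F$ consist of the zero function and the indicators of all subsets of $\sample$ with exactly $m/2$ elements, so that $\ewvar=1/2$.

Write $u_j\doteq\frac1m\sum_{i=1}^m\vsigma_{j,i}$.
The best subset for row $j$ contains as many positive signs as possible, so
\[
\sup_{f\in\F}\frac1m\sum_{i=1}^m\vsigma_{j,i}f(s_i) = \max\left\lbrace 0 ,\ \frac12+\min\{u_j,0\} \right\rbrace \enspace .
\]
In particular, $\era\geq1/2-\E|u_1|\geq1/2-m^{-1/2}$.
If $u_j=-\theta$ for all $j$, then $\mera=1/2-\theta$, which is at most $\era-\varepsilon$ for large $m$.
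For such $m$ we also have $\varepsilon\leq\era$.
By Stirling's formula,
\[
\Pr\pars{\era\geq\mera+\varepsilon} \geq \sqpars{2^{-m}\binom{m}{m(1-\theta)/2}}^n = \exp\pars{-nm\pars{\frac{\varphi(\theta)}{2}+o(1)}} \enspace .
\]
For large $m$ this exceeds $\exp(-2nm\varepsilon^2/C)$, which is the right-hand side of \eqref{eq:subgaussian} with $C$ in place of $4$.
\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bartlett and Mendelson(2002)]{BM02}
Bartlett, P.~L. and Mendelson, S. (2002).
Rademacher and Gaussian complexities: risk bounds and structural results.
\emph{Journal of Machine Learning Research}, 3:463--482.

\bibitem[Boucheron et~al.(2009)]{BLM09}
Boucheron, S., Lugosi, G., and Massart, P. (2009).
On concentration of self-bounding functions.
\emph{Electronic Journal of Probability}, 14:1884--1899.

\bibitem[Boucheron et~al.(2013)]{BLM13}
Boucheron, S., Lugosi, G., and Massart, P. (2013).
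\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press.

\bibitem[Cousins and Riondato(2020)]{CR20}
Cousins, C. and Riondato, M. (2020).
Sharp uniform convergence bounds through empirical centralization.
In \emph{Advances in Neural Information Processing Systems}, volume~33.

\bibitem[Gozlan et~al.(2017)]{GRST17}
Gozlan, N., Roberto, C., Samson, P.-M., and Tetali, P. (2017).
Kantorovich duality for general transport costs and applications.
\emph{Journal of Functional Analysis}, 273:3327--3405. arXiv:1412.7480.

\bibitem[Marton(1996)]{Mar96}
Marton, K. (1996).
A measure concentration inequality for contracting Markov chains.
\emph{Geometric and Functional Analysis}, 6:556--571.

\bibitem[Maurey(1991)]{Mau91}
Maurey, B. (1991).
Some deviation inequalities.
\emph{Geometric and Functional Analysis}, 1:188--197.

\bibitem[McDiarmid(1989)]{McD89}
McDiarmid, C. (1989).
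On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press.

\bibitem[Pellegrina(2020)]{Pel20}
Pellegrina, L. (2020).
Sharper convergence bounds of Monte Carlo Rademacher Averages through Self-Bounding functions.
arXiv:2010.12103. Theorem numbers refer to the version dated January 16, 2021.

\bibitem[Pellegrina and Vandin(2021)]{PV21}
Pellegrina, L. and Vandin, F. (2021).
SILVAN: estimating betweenness centralities with progressive sampling and non-uniform Rademacher bounds.
arXiv:2106.03462.

\bibitem[Pollard(2006)]{Pol06}
Pollard, D. (2006).
A note on Talagrand's convex hull concentration inequality.
arXiv:math/0611770.

\bibitem[Samson(2003)]{Sam03}
Samson, P.-M. (2003).
Concentration inequalities for convex functions on product spaces.
In \emph{Stochastic Inequalities and Applications}, Progress in Probability 56, pages 33--52. Birkh\"auser.

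\bibitem[Talagrand(1988)]{Tal88}
Talagrand, M. (1988).
An isoperimetric theorem on the cube and the Kintchine--Kahane inequalities.
\emph{Proceedings of the American Mathematical Society}, 104:905--909.

\bibitem[Talagrand(1995)]{Tal95}
Talagrand, M. (1995).
Concentration of measure and isoperimetric inequalities in product spaces.
\emph{Publications Math\'ematiques de l'IH\'ES}, 81:73--205.

\end{thebibliography}

\end{document}
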